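# A short proof of asymptotic normality for the exogeneity test in the functional linear regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn, Birke and Jentsch test exogeneity in the functional linear model by comparing an instrumental variable estimator with a least squares estimator. We give a short, self-contained derivation of the null distribution of their statistic. An exact identity leads to the squared norm of one sum of i.i.d. vectors, and the errors are controlled by Bessel's inequality and elementary moment bounds. Nine moments suffice in place of 128. The limit theorem is not correct as stated in their preprint: the variance is too small by a factor of two even for Gaussian data, and the centering can fail. We prove the theorem in corrected form and justify each correction by a counterexample.

**Keywords and Phrases:** asymptotic normality, exogeneity, functional data, Hausman test, quadratic forms

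## 1 Introduction

In linear regression, exogeneity is usually tested by comparing the least squares estimator with an instrumental variable (IV) estimator, see Durbin (1954), Wu (1973) and Hausman (1978). For a functional regressor both estimators must be regularized, so the number of coefficients being compared is random and grows with the sample size. Building on the estimator of Johannes (2016), Dorn, Birke and Jentsch (2022), henceforth DBJ, introduce a statistic $T_n$ for this situation. Their main result, Theorem 2.1, asserts that under exogeneity

$$\frac n{t_n}\,(T_n-\mathfrak B_n-\mathfrak R_n)\xrightarrow{\mathcal D}\mathcal N(0,\mathfrak V).\tag{1.1}$$

The quantities $t_n$, $\mathfrak R_n$ and $\mathfrak V$ are recalled in Section 2, and $\mathfrak B_n$ is a bias term that vanishes for a centered regressor.

The argument of DBJ isolates one leading term and seven remainders. The leading term is analyzed through expansions over up to four frequencies. One remainder is bounded in the paper, and for the other six the reader is referred to the thesis of Dorn (2021). We know of no other approach to this result. Our comparisons concern the arXiv version of DBJ; we have not checked them against the text of the thesis or of the journal version (Dorn et al., 2026).

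Any proof has to begin by amending the statement, for the following reason.

**Proposition 1.1.** *Among the models satisfying all hypotheses of Theorem 2.1 of DBJ, there is*

(a) *a centered Gaussian model in which the left side of (1.1) converges to $\mathcal N(0,2\mathfrak V)$.*

*There are also models in which it is not bounded in probability. Each of the following can cause this:*

(b) *Fourier coefficients that are uncorrelated but dependent;*

(c) *many eigenvalues at the cut-off level;*

(d) *a regressor with non-zero mean;*

(e) *a negative Sobolev index $\nu$.*

We therefore take $\nu\ge0$, as Johannes (2016) does and as DBJ do tacitly in their moment bounds. With no other hypothesis added, Theorem 2.1 below gives the correct centering and variance, together with a sharp bound for the effect of the cut-off. Corollary 2.2 recovers (1.1), with $2\mathfrak V$, once (b) and (c) are ruled out. Corollary 3.1 covers arbitrary means.

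Three observations make the proof short.

1. In each frequency, the difference of the two estimators is an empirical covariance with a least squares residual. This linearizes the statistic in one step.
2. All relevant frequencies lie in a deterministic set of weighted size $o(\sqrt n)$, and this one number controls the remainders.
3. Sums over pairs of frequencies can be bounded by Bessel's inequality, so mixed moments never have to be evaluated.

The identity in the first point is the classical one behind the Durbin–Wu–Hausman test. The score variables and the use of a martingale come from DBJ. Our last step, Proposition A.5, is the standard coordinate-free martingale argument for quadratic forms, see Hall (1984), Bai and Saranadasa (1996) and Peng and Schick (2018). Xu, Zhang and Wu (2014) give a related invariance principle. Standardization by a trace and a Frobenius norm also appears in the IV specification tests of Breunig (2015). Apart from standard inequalities, the only result we quote is the martingale central limit theorem.

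Section 2 contains the theorem and reduces it to five estimates. Section 3 treats non-centered data and Section 4 concludes. The five estimates are proved in Appendix A. Appendix B contains the counterexamples and is not needed for the theorem.

## 2 Model and test statistic

Let $X$ and $W$ be real-valued random functions in $L_2([0,1])$ with finite second moments. Until Section 3 they are centered. For a real-valued $\beta\in L_2([0,1])$, let

$$Y=\langle\beta,X\rangle+U,\qquad EU=0,\quad EU^2=\sigma^2\in(0,\infty),\quad E[UW(t)]=0\ \text{ for all }t.$$

The null hypothesis is $H_0$: $E[UX(t)]=0$ for all $t$. We write $\langle f,g\rangle=\int_0^1f\bar g$, $\phi_k(t)=e^{2\pi\mathrm ikt}$ and $\gamma_k=1+|2\pi k|$. As in DBJ and Johannes (2016), second-order stationarity enters in the following form.

**Assumption 1.** There are $x_k,w_k>0$ and $c_k\neq0$ such that, for all $k,l\in\mathbb Z$,

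$$E[\langle X,\phi_k\rangle\langle\phi_l,X\rangle]=x_k\delta_{kl},\quad E[\langle W,\phi_k\rangle\langle\phi_l,W\rangle]=w_k\delta_{kl},\quad E[\langle W,\phi_k\rangle\langle\phi_l,X\rangle]=c_k\delta_{kl}.$$

**Assumption 2.** The ninth absolute moments of $U$, $\langle X,\phi_k\rangle/\sqrt{x_k}$ and $\langle W,\phi_k\rangle/\sqrt{w_k}$ are bounded uniformly in $k$.

**Assumption 3.** We have $\nu\ge0$, and $\alpha=\alpha_n>0$ satisfies $\alpha\to0$ and $n\alpha^2\to\infty$.

Let $P_n$ denote the average over $n$ i.i.d. copies of $(X,W,Y)$. Put

$$\hat x_k=P_n|\langle X,\phi_k\rangle|^2,\qquad \hat w_k=P_n|\langle W,\phi_k\rangle|^2,\qquad \hat c_k=P_n[\langle W,\phi_k\rangle\langle\phi_k,X\rangle],$$

$$\lambda_k=\frac{|c_k|^2}{w_k},\quad \hat\lambda_k=\frac{|\hat c_k|^2}{\hat w_k}I\{\hat w_k\ge\alpha\},\quad \mathcal K_n=\{k:\lambda_k\ge\alpha\gamma_k^\nu\},\quad \hat{\mathcal K}_n=\{k:\hat\lambda_k\ge\alpha\gamma_k^\nu\}.$$

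The two estimators and the statistic of DBJ are

$$\hat\beta_{IV}=\sum_{k\in\hat{\mathcal K}_n}\frac{P_n[\langle W,\phi_k\rangle Y]}{\hat c_k}\phi_k,\qquad \hat\beta=\sum_{k\in\hat{\mathcal K}_n}\frac{P_n[\langle X,\phi_k\rangle Y]}{\hat x_k}\phi_k,\qquad T_n=P_n|\langle\hat\beta_{IV}-\hat\beta,X\rangle|^2.$$

We use $\|\cdot\|_q$ for the $L_q(P)$ norm and $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Constants $C$ depend on neither $n$ nor $k$. Define

$$\xi_k=\frac{\langle X,\phi_k\rangle}{\sqrt{x_k}},\quad A_k=\frac{\sqrt{x_k}}{c_k}\langle W,\phi_k\rangle-\xi_k,\quad b_k=\sqrt{x_k}\langle\beta,\phi_k\rangle,\quad r_k=\frac{x_k}{\lambda_k},\quad d_k=r_k-1.$$

Then $Y=\sum_kb_k\bar\xi_k+U$. Under $H_0$, Assumption 1 gives

$$E[\xi_k\bar\xi_l]=\delta_{kl},\quad E[A_k\bar\xi_l]=0,\quad E[A_k\bar A_l]=d_k\delta_{kl},\quad E[\xi_kY]=b_k,\quad E[A_kY]=0.\tag{2.1}$$

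In particular $r_k\ge1$. The centering and scaling are expressed through

$$t_n^2=\sum_{k\in\mathcal K_n}d_k^2,\qquad \Sigma_n=\big(E[Y^2A_k\bar A_l]\big)_{k,l\in\mathcal K_n},\qquad s_n=\|\Sigma_n\|_{HS}.$$

Finally, we collect the frequencies that lie very close to one of the two thresholds, and record their total weight:

$$\mathcal J_n=\Big\{k:\Big|\frac{\lambda_k}{\alpha\gamma_k^\nu}-1\Big|\le n^{-1/4}\Big\}\cup\big\{k\in\mathcal K_n:w_k\le(1+n^{-1/4})\alpha\big\},\qquad \rho_n=\sum_{k\in\mathcal J_n}E|YA_k|^2.$$

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold, that $t_n\to\infty$, and that*

$$\frac1{t_n^4}\sum_{k\in\mathcal K_n}d_k^4\to0,\qquad \sum_{k\in\mathbb Z}|b_k|r_k<\infty,\qquad \sum_{k\in\mathbb Z}x_kr_k<\infty.\tag{2.2}$$

*Let $a_n>0$ satisfy $t_n=O(a_n)$ and $s_n^2/a_n^2\to v\in[0,\infty)$. Then, under $H_0$,*

$$nT_n=\operatorname{tr}\Sigma_n+a_nZ_n+O_P(\rho_n),\qquad\text{where}\quad Z_n\xrightarrow{\mathcal D}\mathcal N(0,2v).$$

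The conditions (2.2) are exactly the three displayed conditions in the theorem of DBJ. If $\operatorname{Var}(U\mid X,W)$ is bounded away from zero, the diagonal of $\Sigma_n$ shows that $t_n=O(s_n)$, and one can take $a_n=s_n$. In general one can take $a_n=s_n+t_n$ and pass to subsequences, along which the proof is unchanged.

*Proof.* Let $n$ be large and set $\mathcal L_n=\{k:\lambda_k\ge\alpha/8\}$, which contains $\mathcal K_n\cup\mathcal J_n$. By (2.2) and Assumption 3,

$$\#\mathcal L_n\le N:=\sum_{k\in\mathcal L_n}r_k^2\le\frac8\alpha\sum_{k\in\mathbb Z}x_kr_k=o(\sqrt n).\tag{2.3}$$

By Proposition A.1, we may work on the event $\hat{\mathcal K}_n\subset\mathcal L_n$. All vectors and matrices are indexed by $\mathcal L_n$, with $\Sigma_n$ padded by zeros. Put

$$\xi=(\xi_k),\quad A=(A_kI\{k\in\mathcal K_n\}),\quad V=YA,\quad S=\sqrt n\,P_nV,\quad G=P_n[\xi\xi^*]-\mathrm{Id}.$$

Thus $EV=0$ and $E[VV^*]=\Sigma_n$. With $\hat S_k=\sqrt{nx_k}\,\langle\hat\beta_{IV}-\hat\beta,\phi_k\rangle$, the definition of $T_n$ reads $nT_n=\hat S^*(\mathrm{Id}+G)\hat S$.

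The least squares coefficient $\hat b_k=P_n[\xi_kY]/P_n|\xi_k|^2$ satisfies $P_n[\xi_k(Y-\hat b_k\bar\xi_k)]=0$. Also $P_n[(A_k+\xi_k)\bar\xi_k]=\hat c_k/c_k$. Hence, for $k\in\hat{\mathcal K}_n$,

$$\hat S_k=\frac{c_k}{\hat c_k}\sqrt n\,P_n\big[(A_k+\xi_k)(Y-\hat b_k\bar\xi_k)\big]=\frac{c_k}{\hat c_k}\sqrt n\,P_n\big[A_k(Y-\hat b_k\bar\xi_k)\big].\tag{2.4}$$

This identity is what makes $e=\hat S-S$ small. Expanding the quadratic form and using $2|e^*GS|\le|e|^2+|GS|^2$, we get

$$\big|nT_n-|S|^2\big|\le|S^*GS|+|GS|^2+2|e^*S|+(2+\|G\|)|e|^2.$$

By Propositions A.2 and A.3, the right side is $o_P(a_n)+O_P(1+\rho_n)$. By Propositions A.4 and A.5, $(|S|^2-\operatorname{tr}\Sigma_n)/a_n$ converges in distribution to $\mathcal N(0,2v)$. Since $a_n\to\infty$, the theorem follows. $\square$

We now pass to the constants of DBJ. With $\omega=EY^2=\sigma^2+\sum_k|b_k|^2$, they are

$$\mathfrak R_n=\frac\omega n\sum_{k\in\mathcal K_n}d_k,\qquad\mathfrak V=\omega^2.$$

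Let $y_k=\sum_{m:|m|=|k|}b_m\bar\xi_m$ be the contribution of the frequencies $\pm k$ to $Y$. Consider the conditions

$$E[(Y-y_k)(Y-y_l)A_k\bar A_l]=E[(Y-y_k)^2]\,d_k\delta_{kl}\quad\text{for all }k,l,\tag{2.5}$$

$$\sum_{k\in\mathcal J_n}d_k=o(t_n).\tag{2.6}$$

DBJ use (2.5) in the first display of the proof of their Proposition C.1, without listing it as a hypothesis. It holds if $U$ and the pairs $(\langle X,\phi_k\rangle,\langle W,\phi_k\rangle)$, $k\ge0$, are independent, and so for jointly Gaussian data. For $|k|=|l|$ this is immediate. For $|k|\neq|l|$, expand the product and use $EA_k=E[y_kA_k]=0$.

Condition (2.6) holds for regular spectra. If $\nu>0$ and, as in DBJ, $\sup_k\lambda_k/w_k<\infty$, then the second set in $\mathcal J_n$ is eventually empty. Suppose also that $\lambda_k=c\gamma_k^{-\kappa}$ and $d_k\asymp\gamma_k^{\kappa'}$ with $\kappa'\ge0$, and let $p=\#\mathcal K_n=o(\sqrt n)$. Then $\#\mathcal J_n=O(1+pn^{-1/4})$, and the sum in (2.6) is $t_n\cdot O(p^{-1/2}+p^{1/2}n^{-1/4})=o(t_n)$.

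**Corollary 2.2.** *Under Assumptions 1–3, let $t_n\to\infty$ and let (2.2), (2.5) and (2.6) hold. Then, under $H_0$,*

$$\frac n{t_n}(T_n-\mathfrak R_n)\xrightarrow{\mathcal D}\mathcal N(0,2\mathfrak V).$$

*Proof.* Write $YA_k=f_k+g_k$ with $g_k=y_kA_k$. Hölder's inequality gives $\|g_k\|_2\le C|b_k|\sqrt{r_k}$. By (2.5), the $f_k$ are orthogonal and $(\omega-2|b_k|^2)d_k\le E|f_k|^2\le\omega d_k$. Therefore

$$\big|E|YA_k|^2-\omega d_k\big|\le C|b_k|r_k,$$

which is summable. It follows that $\operatorname{tr}\Sigma_n=n\mathfrak R_n+O(1)$ and $\rho_n=o(t_n)$.

The off-diagonal entries of $\Sigma_n$ are $E[f_k\bar g_l+g_k\bar f_l+g_k\bar g_l]$. By Bessel's inequality (A.2) and the Cauchy–Schwarz inequality, their squared moduli sum to at most

$$6\omega\max_{k\in\mathcal K_n}d_k\sum_lE|g_l|^2+3\Big(\sum_lE|g_l|^2\Big)^2=O(t_n).$$

Hence $s_n/t_n\to\omega$, and Theorem 2.1 applies with $a_n=t_n$. $\square$

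The factor 2 can be traced in Appendix C of DBJ. Their martingale represents half of the off-diagonal sum, and its conditional variance is computed with the range $i<j$ replaced by $i\le n-1$. With the range $i<j$ the limit is $\mathfrak V/2$, so the whole sum has limiting variance $2\mathfrak V$.

## 3 Generalization to non-centered data

For unknown means, DBJ suggest subtracting the sample means from the $X_i$ and $W_i$ before computing $T_n$. No bias term is then needed.

**Corollary 3.1.** *Let $X$ and $W$ have arbitrary means, and compute $T_n$ after subtracting the sample means. Then Theorem 2.1 and Corollary 2.2 hold, with all population quantities defined from $X-EX$, $W-EW$ and $Y-EY$.*

*Proof.* The statistic is now invariant under shifts of $X$, $W$ and $Y$, so we may assume that their means are zero. Each average $P_n[fg]$ in its definition becomes $P_n[fg]-P_nf\,P_ng$. For centered $f$ and $g$, we have $\|P_nf\,P_ng\|_4\le Cn^{-1}\|f\|_8\|g\|_8$. So (A.1) persists, and with it Proposition A.1.

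The identity (2.4) uses only bilinearity, so it holds for the new averages. In the proof of Proposition A.2, this subtracts $\sqrt n\,P_nA_k\,P_nY$ from $\psi_k$. That term is absorbed by adding $|P_nY|$ to $\varepsilon_k$ and $\sqrt n|P_nA_k|$ to $\zeta_k$, which preserves their moment bounds.

Finally, $\mathrm{Id}+G$ is reduced by $(P_n\xi)(P_n\xi)^*$. Since $\operatorname{tr}\Sigma_n+\rho_n\le CN$, this changes $nT_n$ by at most $|P_n\xi|^2|\hat S|^2=O_P(N/n)\,O_P(N)=o_P(1)$. $\square$

## 4 Concluding remarks

Up to the effect of frequencies at the cut-off, $nT_n$ behaves like the squared norm of a normalized sum of i.i.d. vectors. Its asymptotic normality needs no independence between frequencies and no homoscedasticity. A condition such as (2.5) serves only to evaluate the trace and the Hilbert–Schmidt norm of $\Sigma_n$.

The corrected variance matters for testing. In the setting of Corollary 2.2, the one-sided test calibrated by (1.1) at level $0.05$ has asymptotic size $1-\Phi(1.645/\sqrt2)\approx0.12$. We make no claim about the bootstrap tests of DBJ, which do not use the value of $\mathfrak V$.

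## A Auxiliary results for the proof of Theorem 2.1

Throughout this appendix, $H_0$ and the hypotheses of Theorem 2.1 hold, $n$ is large, and the notation is that of its proof. Assumption 2 and $\sum_k|b_k|<\infty$ give

$$\|\xi_k\|_9\le C,\qquad\|A_k\|_9\le C\sqrt{r_k},\qquad\|Y\|_9\le C.$$

The Marcinkiewicz–Zygmund inequality gives $\|P_nf-Ef\|_q\le C_qn^{-1/2}\|f\|_q$ for $q\ge2$. In particular,

$$\|P_n[fg]-E[fg]\|_4\le Cn^{-1/2}\|f\|_8\|g\|_8.\tag{A.1}$$

We use Bessel's inequality in the form

$$\sum_l|E[g\bar f_l]|^2\le\sup_lE|f_l|^2\cdot E|g|^2\qquad\text{for orthogonal }f_l\in L_2(P).\tag{A.2}$$

By Minkowski's inequality, $|\xi|^2$ and $|A|^2$ have $L_4$ norms at most $CN$. Hölder's inequality then yields

$$E|\xi|^4+E|V|^4+E[|\xi|^2|V|^2]\le CN^2,\qquad E|\xi|^6+E[|\xi|^4|V|^2]\le CN^3.\tag{A.3}$$

We first locate the selected frequencies. Let $\theta_n$ be the largest of the relative errors $|\hat x_k/x_k-1|$, $|\hat w_k/w_k-1|$ and $|\hat c_k/c_k-1|$ over $k\in\mathcal L_n$.

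**Proposition A.1.** *With probability tending to one, $\theta_n\le n^{-1/4}/10$ and $\hat{\mathcal K}_n\triangle\mathcal K_n\subset\mathcal J_n$.*

*Proof.* By (A.1), each relative error has second moment at most $Cr_k/n$. So $E\theta_n^2\le CN/n=o(n^{-1/2})$, which proves the first claim.

Let $k\in\hat{\mathcal K}_n\setminus\mathcal L_n$. If $\hat w_k<w_k/2$, then $w_k>2\alpha$ and $|\hat w_k-w_k|^2>\alpha w_k/2$. Otherwise $|\hat c_k|^2\ge\alpha w_k/2$ while $|c_k|^2<\alpha w_k/8$, so $|\hat c_k-c_k|^2\ge\alpha w_k/8$. By Markov's inequality and (A.1),

$$P(\hat{\mathcal K}_n\not\subset\mathcal L_n)\le\sum_{k\in\mathbb Z}\frac{E|\hat w_k-w_k|^2+E|\hat c_k-c_k|^2}{\alpha w_k/8}\le\frac C{n\alpha}\sum_{k\in\mathbb Z}(w_k+x_k)\to0.$$

If $k\in\mathcal L_n$ and $\theta_n\le n^{-1/4}/10$, then both $\hat w_k/w_k$ and $|\hat c_k|^2/(\hat w_k\lambda_k)$ are within $4\theta_n\le n^{-1/4}/2$ of one. For $k\notin\mathcal J_n$, it follows that $k\in\hat{\mathcal K}_n$ if and only if $k\in\mathcal K_n$. $\square$

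The next two propositions bound the remainder.

**Proposition A.2.** $|e|^2+|e^*S|=O_P(1+\rho_n)$.

*Proof.* For $k\in\mathcal L_n$, put

$$\psi_k=\sqrt n\,P_n[A_kY],\qquad\zeta_k=|\psi_k|+\sqrt n\,|P_n[A_k\bar\xi_k]|,\qquad\varepsilon_k=|\hat c_k/c_k-1|+|P_n[\xi_kY]|.$$

By (2.1) and (A.1), $\|\zeta_k\|_4\le C\sqrt{r_k}$ and $\|\varepsilon_k\|_2\le|b_k|+C\sqrt{r_k/n}$. Hence, by (2.2) and (2.3),

$$E\sum_{k\in\mathcal L_n}\varepsilon_k(\zeta_k+\zeta_k^2)\le C\sum_{k\in\mathbb Z}|b_k|r_k+\frac{CN}{\sqrt n}=O(1).$$

On the event of Proposition A.1, both $|c_k/\hat c_k|$ and $x_k/\hat x_k$ are at most 2. So (2.4) gives $|\hat S_k-\psi_k|\le4\varepsilon_k\zeta_k$ for $k\in\hat{\mathcal K}_n$. Since $S_k=\psi_kI\{k\in\mathcal K_n\}$, we obtain

$$|e_k|\le4\varepsilon_k\zeta_k+|\psi_k|I\{k\in\mathcal J_n\}\qquad\text{for all }k\in\mathcal L_n.$$

Consequently,

$$|e|^2+|e^*S|\le32\Big(\sum_k\varepsilon_k\zeta_k\Big)^2+4\sum_k\varepsilon_k\zeta_k^2+3\sum_{k\in\mathcal J_n}|\psi_k|^2.$$

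The first two terms are $O_P(1)$, and the last has expectation $3\rho_n$. $\square$

**Proposition A.3.** $\|G\|=o_P(1)$ *and* $|S^*GS|+|GS|^2=o_P(a_n)$.

*Proof.* The first claim follows from $E\|G\|_{HS}^2\le E|\xi|^4/n\le CN^2/n\to0$.

Let $M=\xi\xi^*-\mathrm{Id}$, which is centered, and let $h=E[MV]=E[\xi\,(\xi^*V)]$. Applying (A.2) to the orthonormal systems $(\bar\xi_l)$ and $(\xi_l)$, and then (A.3), we get

$$|h|^2\le E|\xi^*V|^2\le CN^2,\qquad\big\|E[|\xi|^2\xi\xi^*]\big\|_{HS}^2\le\sum_kE[|\xi|^4|\xi_k|^2]\le CN^3.$$

Let $(M_i,V_i)$ be the sample copies of $(M,V)$. Since $EM^2=E[|\xi|^2\xi\xi^*]-\mathrm{Id}$, the second bound gives $E|M_1V_2|^2=\operatorname{tr}(\Sigma_nEM^2)\le Cs_nN^{3/2}$. Now write $\sqrt n\,GS=h+F$, where

$$F=\frac1n\sum_i(M_iV_i-h)+\frac1n\sum_{i<j}(M_iV_j+M_jV_i).$$

The summands of $F$ are orthogonal in $L_2(P)$, so

$$E|F|^2\le\frac1nE|MV|^2+2E|M_1V_2|^2\le\frac{CN^3}n+Cs_nN^{3/2}\le Ca_nN^{3/2}.$$

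Moreover, $E|S|^2=\operatorname{tr}\Sigma_n\le\sqrt N\,s_n$ and $E|S^*h|^2=h^*\Sigma_nh\le Cs_nN^2$. By the Cauchy–Schwarz inequality,

$$E|S^*GS|\le\frac{(E|S^*h|^2)^{1/2}+(E|S|^2\,E|F|^2)^{1/2}}{\sqrt n}\le Ca_n\frac N{\sqrt n},\qquad E|GS|^2=\frac{|h|^2+E|F|^2}n\le Ca_n\frac{N^2}n.$$

Both bounds are $o(a_n)$ by (2.3). $\square$

It remains to treat $|S|^2$. We first show that no eigenvalue of $\Sigma_n$ dominates, whatever the dependence between $Y$ and the $A_k$.

**Proposition A.4.** $\|\Sigma_n\|=o(t_n)$.

*Proof.* Let $m_n=\max_{k\in\mathcal K_n}d_k$, which is $o(t_n)$ by (2.2). For an event $B$ of positive probability, put $Q_B=E[I_BAA^*]$ and $\delta=P(B)^{1/4}$. We claim that

$$\|Q_B\|\le\min\{m_n,\;C\delta t_n\}.$$

The first bound holds because $0\le Q_B\le\operatorname{diag}(d_k)$ on $\mathcal K_n$. For the second, split $\mathcal K_n$ according to whether $d_k\le\delta$ or $d_k>\delta$. As $Q_B$ is positive semidefinite, its norm is at most the sum of the norms of the two diagonal blocks. The first block has norm at most $\delta$. In the second block $r_k\le2d_k/\delta$. By symmetry, (A.2) and Hölder's inequality, its squared Hilbert–Schmidt norm is at most

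$$2\sum_{k:\,d_k>\delta}\ \sum_{l:\,d_l\le d_k}|E[I_BA_k\bar A_l]|^2\le2\sum_{k:\,d_k>\delta}d_kE[I_B|A_k|^2]\le C\delta^3\sum_{k:\,d_k>\delta}d_kr_k\le C\delta^2t_n^2,$$

where all indices run over $\mathcal K_n$. This proves the claim.

Finally, $\Sigma_n=\int_0^\infty Q_{\{Y^2>u\}}\,du$ and $P(Y^2>u)\le Cu^{-9/2}$. By dominated convergence,

$$\frac{\|\Sigma_n\|}{t_n}\le\int_0^\infty\min\Big\{\frac{m_n}{t_n},\;Cu^{-9/8}\Big\}\,du\to0.\qquad\square$$

The last step uses the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. Let $(D_{n,j})_{j\le n}$ be real martingale differences with respect to a filtration $(\mathcal F_j)$. If $\sum_jE[D_{n,j}^2\mid\mathcal F_{j-1}]$ converges in probability to a constant $c\ge0$ and $\sum_jED_{n,j}^4\to0$, then $\sum_jD_{n,j}\xrightarrow{\mathcal D}\mathcal N(0,c)$.

**Proposition A.5.** $(|S|^2-\operatorname{tr}\Sigma_n)/a_n\xrightarrow{\mathcal D}\mathcal N(0,2v)$.

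*Proof.* Since $A_{-k}=\bar A_k$ and $\mathcal K_n=-\mathcal K_n$, the products $V_i^*V_j$ are real. Thus

$$|S|^2=P_n|V|^2+a_n\sum_{j=1}^nD_{n,j},\qquad D_{n,j}=\frac2{na_n}R_j^*V_j,\qquad R_j=\sum_{i<j}V_i.$$

Let $\mu=E|V|^4$, which is $o(n)$ by (A.3) and (2.3). The term $P_n|V|^2$ has mean $\operatorname{tr}\Sigma_n$ and variance at most $\mu/n\to0$.

The $D_{n,j}$ are martingale differences for the filtration generated by the sample. Their conditional variances sum to $4(na_n)^{-2}\sum_jR_j^*\Sigma_nR_j$, whose mean is $2(1-1/n)s_n^2/a_n^2\to2v$. The terms $V_i^*\Sigma_nV_i$ and $2\operatorname{Re}V_i^*\Sigma_nV_l$, $i<l$, are uncorrelated. So Proposition A.4 gives, uniformly in $j$,

$$\operatorname{Var}(R_j^*\Sigma_nR_j)\le nE(V^*\Sigma_nV)^2+2n^2\operatorname{tr}\Sigma_n^4\le\|\Sigma_n\|^2(n\mu+2n^2s_n^2)=o(n^2a_n^4).$$

By Minkowski's inequality, the sum of the conditional variances therefore tends to $2v$ in $L_2$.

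Given $V_j$, the variable $R_j^*V_j$ is a sum of i.i.d. centered real terms. Hence $E(R_j^*V_j)^4\le nE(V_1^*V_2)^4+3n^2E(V^*\Sigma_nV)^2$, and

$$\sum_jED_{n,j}^4\le\frac{16}{a_n^4}\Big(\frac{\mu^2}{n^2}+3\|\Sigma_n\|^2\frac\mu n\Big)\to0.\qquad\square$$

## B Proof of Proposition 1.1

Besides our Assumptions 1–3 (with any real $\nu$), $t_n\to\infty$ and (2.2), DBJ require the following:

- joint second-order stationarity, with a continuous covariance function for $X$;
- positive eigenvalues and $\sup_k\lambda_k/w_k<\infty$;
- moments of order 128 in Assumption 2;
- finiteness of $\sum_k\gamma_k^\nu|\langle\beta,\phi_k\rangle|^2$ and of $\sum_k|E[Y\langle X,\phi_k\rangle]|^2/x_k^2$.

Let $\lambda_k=\lambda_{-k}>0$ be summable with $\lambda_0=1$. Let $W$ and $W'$ be independent centered real Gaussian processes with covariance function $\sum_k\lambda_k\phi_k(t-s)$. Take $X=W+W'$, $\beta\equiv1$, and an independent $U\sim\mathcal N(0,1)$. Then

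$$w_k=c_k=\lambda_k,\quad x_k=2\lambda_k,\quad d_k=1,\quad t_n^2=\#\mathcal K_n,\quad n\mathfrak R_n=3t_n^2,\quad\mathfrak V=9.$$

Since only one Fourier coefficient of $\beta$ is non-zero, all hypotheses of DBJ hold, here and in the variants below. The variables $A_k=\langle W-W',\phi_k\rangle/\sqrt{2\lambda_k}$ are independent of $Y$, so $\Sigma_n=3\,\mathrm{Id}$. Unless stated otherwise, we take $\lambda_k=\gamma_k^{-2}$, $\nu=0$ and $\alpha=n^{-1/6}$. Then $t_n\asymp n^{1/24}$, and $\#\mathcal J_n\le2$ for large $n$.

**(a)** Theorem 2.1 with $a_n=t_n$ gives the limit $\mathcal N(0,18)=\mathcal N(0,2\mathfrak V)$.

**(b)** Multiply $X$ and $W$ by one independent variable $\chi$ that takes the values $0$ and $\sqrt2$ with equal probability, and define $Y$ from the new regressor. Second moments are unchanged, and $U$ is still independent of $(X,W)$. However, now $\Sigma_n=(2E\chi^4+E\chi^2)\,\mathrm{Id}=5\,\mathrm{Id}$. By Theorem 2.1, the left side of (1.1) equals $2t_n+O_P(1)$.

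**(c)** Let $\lambda_k=4^{-j}$ for $2^{j-1}\le|k|<2^j$, $j\ge1$, and let $\alpha=4^{-j_n}\asymp n^{-1/6}$. For fixed $n$, the set $\hat{\mathcal K}_n$ is finite, and almost surely no $\hat w_k$ or $\hat\lambda_k$ equals $\alpha$. So there is a deterministic $\alpha'\in(\alpha,(1+n^{-1/4})\alpha)$ that gives the same $\hat{\mathcal K}_n$, and hence the same $T_n$, with probability at least $1-1/n$.

Passing from $\alpha$ to $\alpha'$ removes $2^{j_n}$ elements from $\mathcal K_n$. The two values of $n\mathfrak R_n$ thus differ by $3\cdot2^{j_n}$, while both values of $t_n$ are of order $2^{j_n/2}$. The left side of (1.1) cannot be bounded in probability for both sequences. For both of them $\rho_n=3\cdot2^{j_n}$ eventually, so the term $O_P(\rho_n)$ in Theorem 2.1 cannot be improved to $o_P(\rho_n)$.

**(d) and (e)** We need a crude bound. It is valid for $\nu\ge-2$, also after adding a constant to $X$, and with or without sample centering.

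For $k\in\hat{\mathcal K}_n$, we have $\hat x_k\ge\hat\lambda_k\ge\alpha\gamma_k^{-2}$ and $\hat w_k/\alpha\ge1$. By the Cauchy–Schwarz inequality, the $k$th coefficient of either estimator has modulus at most $(P_nY^2/\hat\lambda_k)^{1/2}$. Hence

$$T_n^{1/2}\le2\alpha^{-3/2}(P_nY^2)^{1/2}\sum_{k\in\mathbb Z}\gamma_k\hat x_k^{1/2}\hat w_k.$$

The $k$th summand has expectation at most $C\gamma_k^{-2}$, so $T_n=O_P(\alpha^{-3})=O_P(\sqrt n)$.

For (d), replace $X$ by $X+1$, so that the means are $\mu_X\equiv1$ and $\mu_W\equiv0$. The bias term of DBJ is then

$$\mathfrak B_n=\frac n{2t_n}\langle\beta,\mu_X\rangle^2\sum_{k\in\mathcal K_n}\Big(\frac{\langle\mu_W,\phi_k\rangle}{c_k}-\frac{\langle\mu_X,\phi_k\rangle}{x_k}\Big)^2x_k=\frac n{4t_n}\asymp n^{23/24}.$$

For (e), keep $X$ centered and take $\nu=-23/12$. Then $\mathcal K_n=\{k:\gamma_k\le n^2\}$, so $t_n\asymp n$ and $\mathfrak R_n\asymp n$.

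In both cases the left side of (1.1) tends to $-\infty$ in probability. $\square$
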